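\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\barf}{\overline{f}}
\newcommand{\barg}{\overline{g}}
\newcommand{\sign}{\mathrm{sign}}

\title{A note on the precision needed for local minimization\\ in two variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex minimization in the plane, with bounded Hessian and
bounded initial gap. As in the variable-precision framework of Gratton and
Toint, function values carry an absolute error $\omega_f$ and gradients a
relative error $\omega_g$. We seek a point whose value cannot be lowered by more
than $\epsilon^2/2$ within distance $A\epsilon$, where $A$ is a large enough
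constant. We prove that every algorithm, randomized or not, needs
$\omega_f\omega_g\,\epsilon^{-2+o(1)}$ evaluations in the worst case. This is
sharp, up to the $o(1)$, when $\omega_g$ is a small constant and
$\omega_f\geq\epsilon$. The exponent $2$ thus cannot be improved in any fixed
precision, although it falls to $1$ when the precision may grow with
$\log(1/\epsilon)$. For second-order critical points of functions with
Lipschitz Hessian we obtain the lower bound
$\omega_f\omega_g\,\epsilon^{-3/2+o(1)}$. Neither bound applies to algorithms
that may stop at saddle points.
\end{abstract}

\section{Motivation and objectives}

Gratton and Toint \cite{GT} propose to save energy in nonconvex optimization by
evaluating the objective and its gradient with few digits, the cost of an
evaluation being the square of their number. Their trust-region method TR1DA,
derived from \cite{Carter,CGT}, accepts a fixed relative error on the gradient
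and reaches a gradient norm of $\epsilon$ in $O(\epsilon^{-2})$ evaluations. At
this level of analysis, crude gradients cost nothing. They test the method on
small problems, many with two variables, and end by pointing to second-order
critical points as a subject for further study.

In small dimension, however, $\epsilon^{-2}$ is not the right benchmark. It is
optimal for randomized algorithms with exact evaluations in high dimension
\cite{CDHS}, and already in dimension seven \cite{ZLS} (see \cite{Fixed} for
further results in fixed dimension). In the plane, the trapping methods of
\cite{Vavasis,BM,HZ} culminate in a bound of $O(\epsilon^{-1})$ function values,
whose exponent is optimal \cite{HZ}. For algorithms using exact gradients only,
Chewi, Bubeck and Salim \cite{CBS} proved a deterministic lower bound of order
$\epsilon^{-2}$ on the line, and conjectured the same bound for randomized
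algorithms in the plane. This turned out to be false, since about
$\epsilon^{-4/3}$ gradients suffice (see \cite{ZSS} and the account in
\cite{ZLS}). One might therefore hope to improve on $\epsilon^{-2}$ in the plane
while keeping a fixed number of digits.

We show that this is impossible for algorithms which must move away from saddle
points. An arbitrarily small fixed error on values and gradients restores the
exponent $2$, even with randomization. The stronger stopping criterion does not
explain this by itself: the exponents $1$ and $4/3$ remain achievable for it,
with accurate values and exact gradients respectively. The largest exponent that
we know of in an earlier randomized lower bound in the plane is $1$. Lower bounds
for relative gradient errors appear in \cite{VG}, but they concern linear-span
methods on convex quadratics.

Our example is a hierarchy of basins separated by ridges. A relative error on
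the slopes of a ridge conceals which of its sides is lower. A basin of diameter
$r$ drains through a notch of width about $\sqrt r$. On a straight ridge, about
$\sqrt r$ evaluations would locate the notch, so we fold the ridge like a comb
until it offers nearly $r$ possible positions. The way to the notch is a random
path through smaller basins, each of which conceals its own outlet. Random hidden
paths go back to Aldous \cite{Aldous}, and the unpredictable walks of
\cite{BPP,HM} were brought to this subject in \cite{BM}. A different recursive
construction, for exact evaluations, is given in \cite{ZLS}.

Section~\ref{s-results} states the results. Section~\ref{s-network} builds a
discrete version of the example, which Section~\ref{s-function} turns into a
smooth function. Section~\ref{s-concl} lists what remains open, and the upper
bounds are proved in the Appendix.

\section{Local Minimization with Limited Accuracy}\label{s-results}

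We consider $f:\mathbb{R}^2\to\mathbb{R}$, the starting point $x_0=0$, and the
following assumptions. The first two are normalized forms of those in \cite{GT}.
\begin{description}
\item[AS.1:] $f$ is twice continuously differentiable and $\|\nabla^2f(x)\|\leq1$ for all $x$.
\item[AS.2:] $f(x_0)-\inf f\leq1$.
\item[AS.3:] $\nabla^2f$ is Lipschitz continuous with constant $1$.
\end{description}
An \emph{evaluation} at $x$ returns $\barf(x)$ and $\barg(x)$ such that
\begin{equation}\label{oracle}
|\barf(x)-f(x)|\leq\omega_f
\quad\mbox{and}\quad
\|\barg(x)-\nabla f(x)\|\leq\omega_g\|\barg(x)\|.
\end{equation}
For an algorithm with dynamic accuracy, $\omega_f$ and $\omega_g$ denote the
finest levels available to it. We study two problems.
\begin{description}
\item[P1:] Given $A\geq1$ and $f$ satisfying AS.1 and AS.2, find $x$ such that
$f(y)\geq f(x)-\epsilon^2/2$ whenever $\|y-x\|\leq A\epsilon$.
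\item[P2:] Given $f$ satisfying AS.1--AS.3, find $x$ such that
$\|\nabla f(x)\|\leq\epsilon$ and $\lambda_{\min}[\nabla^2f(x)]\geq-\sqrt\epsilon$.
\end{description}
A solution of P1 satisfies $\|\nabla f(x)\|\leq\epsilon$. Conversely, this
inequality implies the condition of P1 with $\sqrt2-1$ in place of $A$. Only the
size of the constant $A$ therefore separates P1 from the first-order problem of
\cite{GT}. We say that a randomized algorithm \emph{solves} a problem if it
returns a solution with probability at least $1/2$ for all admissible $f$,
$\barf$ and $\barg$.

\begin{theorem}\label{lower}
There are absolute constants $A_0$, $C$ and $\epsilon_0>0$ with the following
property. Let $0<\epsilon\leq\epsilon_0$, $\omega_f,\omega_g\in(0,1]$ and
\[
E(\epsilon)=\exp\Big(C\sqrt{\log(1/\epsilon)\,\log\log(1/\epsilon)}\Big).
\]
A randomized algorithm which solves P1 for some $A\geq A_0$ makes at least
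$\lfloor\omega_f\omega_g\,\epsilon^{-2}/E(\epsilon)\rfloor$ evaluations in the
worst case. One which solves P2 makes at least
$\lfloor\omega_f\omega_g\,\epsilon^{-3/2}/E(\epsilon)\rfloor$.
\end{theorem}

The functions used in the proof have exactly one local minimizer. Adding unused
variables extends the theorem to every dimension above two.

\begin{theorem}\label{upper}
Fix $A\geq1$ and let $\epsilon$ be small enough. The constants below depend only on $A$.
\begin{itemize}
\item[(i)] If $\omega_g\leq1/(128A^2)$, P1 can be solved deterministically in
$O(\epsilon^{-2})$ evaluations, and also in
$O\big((\epsilon^{-1}+\omega_f\epsilon^{-2})\log(1/\epsilon)\big)$ evaluations.
\item[(ii)] If $\omega_g=0$, a randomized algorithm solves P1 in
$O(\epsilon^{-4/3}\log^2(1/\epsilon))$ evaluations without using function values.
\item[(iii)] If $\omega_f\leq\sqrt\epsilon$ and $\omega_g\leq\epsilon/640$, P2 can
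be solved deterministically in $O(\epsilon^{-1}\log(1/\epsilon))$ evaluations.
\end{itemize}
\end{theorem}

Write $\omega_f=2^{-p_f}$ and $\omega_g=2^{-p_g}$, and fix $A\geq A_0$ and
$t\in[1,2]$. Solving P1 in $\epsilon^{-t+o(1)}$ evaluations requires
\[
p_f+p_g\geq(2-t-o(1))\log_2(1/\epsilon),
\]
and this many digits suffice if all but a constant number go to $f$. In the cost
model of \cite{GT}, every fixed precision costs an energy of at least
$\epsilon^{-2+o(1)}$, while $p_f=\lceil\log_2(1/\epsilon)\rceil$ and a constant $p_g$ bring
it down to $O(\epsilon^{-1}\log^3(1/\epsilon))$. For P2, no fixed-precision method
improves on the exponent $3/2$ of regularization methods \cite{NP,BGMT}, although
a more accurate method does.

In the proofs, $C$ and $c$ denote positive absolute constants whose values may
change from line to line.

\section{A Random Drainage Network}\label{s-network}

\subsection*{The layout}

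Let $K$ be a large power of two, $b=4K$, $J\geq1$ and
$\phi(\beta)=\lceil\beta/2\rceil$. We build graphs $G_J,G_{J-1},\ldots,G_0$. The
vertices of $G_i$ lie in $b^i\mathbb{Z}^2$, and its edges are horizontal or
vertical segments. Each edge of $G_i$ has an integer \emph{birth} $\beta\geq i$.
It is \emph{open} if $i>\phi(\beta)$ and \emph{frozen} otherwise.

The graph $G_J$ consists of $u_0=(0,0)$ and $(b^J,0)$, joined by an edge of birth
$J$. We obtain $G_{i-1}$ from $G_i$ by three rules, written in units of $b^{i-1}$.
For vertical edges, exchange the two coordinates.
\begin{enumerate}
\item A vertex $u$ generates its \emph{core}, the full grid on
$u+\{-K,\ldots,K\}^2$. These vertices are children of $u$.
\item An open edge from $u$ to $v=u+(4K,0)$ generates the vertices $u+(p,q)$ with
$K<p<3K$ and $0\leq q<K/2$. The rows $q\equiv0,3\pmod4$ consist of children of
$u$, and the others of children of $v$. Each row forms a path, attached by one
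more horizontal edge to the core of its parent. Even rows are \emph{outlets} and
odd rows are \emph{inlets}. Every vertex of an outlet is joined to the vertex
above it by an edge called a \emph{crossing}.
\item A frozen edge from $u$ rightwards to $v$ generates the single edge from
$u+(K,0)$ to $v-(K,0)$.
\end{enumerate}
Edges between children of the same vertex are \emph{inner} and have birth $i-1$.
Crossings and the edges of rule~3 are \emph{inherited}: they keep the birth of
the edge generating them. Rule~3 produces only frozen edges, so open edges of
$G_i$ have length $b^i$, as rule~2 requires. The ends of an edge of birth
$\beta<J$ have distinct ancestors in $G_\beta$ and the same ancestor in
$G_{\beta+1}$. The descendants of $u\in G_i$ lie within distance $b^i$ of $u$ in
the maximum norm.

\begin{lemma}\label{geom}
(i) An edge $e$ of $G_0$ with birth $\beta$ has length $|e|\leq b^{\phi(\beta)}$. A
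point of $e$ at distance $t$ from its nearer end is at distance at least $t$ from
all vertices and all other edges of $G_0$.

(ii) Vertices of $G_0$ with distinct ancestors in $G_\beta$ are at least
$b^{\phi(\beta)}/3$ apart.
\end{lemma}

\begin{proof}
Whatever a vertex or edge of $G_i$ generates lies within distance $Kb^{i-1}$ of
it in the maximum norm.

(i) The edge comes from an edge of length $b^{\phi(\beta)}$ in $G_{\phi(\beta)}$ by
repeated use of rule~3. In coordinates $(s,y)$ along and across an edge $e$, call
$\{0<s<|e|,\ |y|<|e|\}$ its rectangle. It suffices to show, by induction from
$G_J$, that the rectangle meets no vertex and no other edge. Shrink the rectangle
of a frozen edge of $G_i$ by $Kb^{i-1}$ on each side. The result contains the new
rectangle and avoids everything generated by the vertices and the other edges.
The remaining edges of $G_{i-1}$ are distinct edges of the lattice. The rectangle
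of one of them could only be met by a longer edge overlapping it, which we have
just excluded.

(ii) Let $k=\phi(\beta)$. Open edges of $G_k$ have birth less than $\beta$, so the
two vertices descend from different components of the graph obtained from $G_k$
by deleting its frozen edges. These components are at least $b^k$ apart in the
maximum norm. Frozen edges generate no vertices, so the descendants of a
component stay within $K\sum_{l<k}b^l\leq b^k/3$ of it.
\end{proof}

\subsection*{The flow}

Let $n=K/8$ and $\nu=1+\log_2n$. To each dyadic block
$\{j2^l,\ldots,(j+1)2^l-1\}\subset\{0,\ldots,2n-1\}$ with $0\leq l<\nu$, attach an
independent variable uniform on $[0,1/\nu]$. Let $v_t$ be the sum of the variables
of the blocks containing $t$, and put
\[
X_t=\lfloor v_0+\cdots+v_{t-1}\rfloor,\qquad \gamma_t=(X_t,t-X_t)\qquad(0\leq t\leq2n).
\]
This walk, a variant of those in \cite{BPP,HM}, makes unit steps rightwards or
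upwards. Let $\mathcal{F}_t$ be generated by the blocks that begin before $t$. Any
$k$ consecutive times contain a block of length at least $k/4$. Conditioning on
all the other blocks gives, for every point $p$ and $1\leq k\leq 2n-t$,
\begin{equation}\label{spread}
\Pr[\gamma_{t+k}=p\mid\mathcal{F}_t]\leq4\nu/k.
\end{equation}

An \emph{instruction} for a vertex is an edge leaving it, or the symbol
$\emptyset$. Every vertex $u\in G_i$ with $i\geq1$ has its own independent copy of
the walk, started at the centre of its core. Its instruction $a$ determines a
\emph{path} among its children, and an instruction for the last child on it.
\begin{itemize}
\item If $a=\emptyset$, the path is $\gamma_0,\ldots,\gamma_n$ and the last child
receives $\emptyset$.
\item If $a$ is frozen, the path runs straight from the centre to the edge
generated by $a$, and the last child receives that edge.
\item If $a$ is open and horizontal, the path is $\gamma_0,\ldots,\gamma_{2n}$
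followed by a \emph{tail}. The tail moves up, by one to four steps, to the next
row carrying an outlet of $u$ along $a$. It follows that row to an independent,
uniformly chosen vertex of the outlet, which receives its crossing. The vertical
case is symmetric.
\end{itemize}
The path does not repeat a vertex. Its other vertices receive the next edge of
the path, and the vertex of index $t$ has \emph{rank} $-t$. A child off the path
has its \emph{default} rank and instruction: its distance to the centre along
inner edges, and the first edge of a fixed shortest route to the centre. All
ranks have modulus at most $b$.

The \emph{network} is obtained by giving $u_0$ the instruction $\emptyset$ and
proceeding recursively. Its \emph{sites} are the descendants of $u_0$ in $G_0$,
and its \emph{links} are their instructions. The set $S$ of sites is not random.
For $l<J$, let $r_l(z)$ be the rank of the ancestor of the site $z$ in $G_l$.

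\begin{lemma}\label{flow}
Exactly one site $z_*$, the sink, has no outgoing link. If a link of birth $\beta$
leads from $z$ to $z'$, then $r_l(z')=r_l(z)$ for $l>\beta$ and
$r_\beta(z')\leq r_\beta(z)-1$. For $l<\beta$, the ancestor of $z'$ in $G_l$ has its
default rank and instruction.
\end{lemma}

\begin{proof}
The symbol $\emptyset$ passes to exactly one child. An inner instruction lowers
the rank by at least one, and an inherited instruction is generated by the
parent's instruction. This proves the first two assertions. By induction it also
shows that no edge is the instruction of both its ends. An inherited instruction
leads either to an inlet or to the midpoint of a side of a core. Paths never
visit inlets. They visit such a midpoint only to leave by the edge attached
there, which has just been excluded.
\end{proof}

\subsection*{The cost of finding the sink}

We begin with a single path belonging to an open instruction. A \emph{test} of a
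child returns its index on the path, or reports that it is off the path. The next
proof uses the candidate-query device of \cite{ZLS}.

\begin{lemma}\label{tests}
An adaptive strategy making $M$ tests meets the path at an index $t\geq n$ with
probability at most $96\nu\,\E[M]/n$.
\end{lemma}

\begin{proof}
We may assume that the strategy is deterministic. Let $B=48\nu$ and maintain a
pointer $\ell$, initially $0$, for as long as $\ell<n$. After each test, move it to
the least multiple of $B$ which exceeds $\ell$ and, if the test met the path at
index $t$, is at least $\min[t,n]$. The increase is at most $B$ plus the
\emph{jump} $(\min[t,n]-\ell)_+$, taken to be zero for a miss. Let $P$ be the final
pointer.

For a multiple $\ell<n$ of $B$, run the strategy on the truncated path
$\gamma_0,\ldots,\gamma_\ell$. Let $\mathcal{A}_\ell$ be the event that this run makes a
test with the pointer at $\ell$, and let $p_\ell$ be that test. Both are
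$\mathcal{F}_\ell$-measurable. If the true run makes a test with the pointer at
$\ell$, the two runs agree so far, so $\mathcal{A}_\ell$ holds and the test is
$p_\ell$. Conversely, $\mathcal{A}_\ell$ implies $P>\ell$, because the true run
either makes this test or meets an index beyond $\ell$ earlier. Hence
$\sum_\ell\Pr[\mathcal{A}_\ell]\leq\E[P]/B$.

The point $p_\ell$ can meet the walk at one index only, the sum of its coordinates.
By \eqref{spread} this contributes at most $4\nu$ to the conditional expectation
of its jump. It can lie on the tail for at most five values of $\gamma_{2n}$, which
contributes at most $n\cdot5\cdot4\nu/n$. Therefore
$\E[P]\leq B\,\E[M]+24\nu\,\E[P]/B$, so that $\E[P]\leq2B\,\E[M]$. The event in
the statement implies $P\geq n$, and Markov's inequality concludes.
\end{proof}

For $u\in G_i$ and an instruction $a$, let the \emph{record} $\Rec(u,a)$ be the set
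of oriented edges which the recursion gives to the descendants of $u$ in $G_0$.
An edge of birth $\beta$ carries a label: for each $l\leq\min[\beta,i-1]$, the
difference between the ranks of the ancestors of its ends in $G_l$, the default
rank being used for the far end if $l<\beta$. The record depends only on $a$ and on
the random variables of $u$ and its descendants. By Lemma~\ref{flow},
$\Rec(u_0,\emptyset)$ lists the links with their true differences
$r_l(z')-r_l(z)$.

A \emph{probe} of a record at $x\in\mathbb{R}^2$ returns those of its labelled
edges $e$ which are within distance $2|e|$ of $x$. Let $\calD(u,a)$ be the random
set of points at which $\Rec(u,a)$ and $\Rec(u,\emptyset)$, built from the same
random variables, give different answers.

\begin{lemma}\label{probes}
There is an absolute constant $C$ such that the following holds when
$\tau=C\nu/K<1$. Let $u\in G_i$, and let $a$ be an edge at $u$ whose birth $\beta$
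satisfies $\phi(\beta)\leq i$. A randomized adaptive strategy making $Q$ probes of
$\Rec(u,\emptyset)$ probes a point of $\calD(u,a)$ with probability at most
$\tau^{2i-\beta-1}\,\E[Q]$.
\end{lemma}

\begin{proof}
We first make a general remark. Let $T$ be the index of the first probe in some
random set, and suppose that $\Pr[T\leq Q]\leq\pi\,\E[Q]$ for all strategies. Then
\begin{equation}\label{stopped}
\Pr[T\leq Q]\leq4\pi\,\E[Q\wedge T].
\end{equation}
Indeed, stopping the strategy after $q=\lfloor1/(2\pi)\rfloor$ probes gives
\[
\Pr[T\leq Q\wedge q]\leq\pi\,\E[Q\wedge q]\leq\pi\,\E[Q\wedge T]+\tfrac12\Pr[T\leq Q\wedge q],
\]
while $\Pr[q<T\leq Q]\leq2\pi\,\E[Q\wedge T]$ by Markov's inequality.

We now use induction on $i$. If $i=\phi(\beta)$, the exponent is not positive and
the claim is trivial. Suppose then that $a$ is open. The claim holds for the
inner edges of the children of $u$ with the factor $\pi_1=\tau^{i-2}$, and for the
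crossings generated by $a$ with the factor $\pi_2=\tau^{2i-\beta-3}$.

Say that a child $v$ is \emph{exposed} once a probe falls in $\calD(v,e)$ for one of
its inner edges $e$. Say that it is \emph{touched} once this happens for an inner
edge or for a crossing generated by $a$. The records concerned contain only edges
of length at most $b^{i-1}$. They are thus invisible to probes farther than
$4b^{i-1}$ from $v$ in the maximum norm. If $Q_v$ counts the other probes, then
$\sum_vQ_v\leq81Q$.

Until $v$ is exposed, its contribution to the answers is that of
$\Rec(v,\emptyset)$. The other contributions do not involve the random variables of
$v$ and its descendants. Up to that moment the run is therefore the run of a
randomized strategy probing $\Rec(v,\emptyset)$. The induction hypothesis, a union
bound over the edges at $v$, and \eqref{stopped} give
\begin{equation}\label{exposed}
\sum_v\Pr[v\mbox{ exposed}]\leq C\pi_1\E[Q],\qquad
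\sum_v\Pr[v\mbox{ touched}]\leq C(\pi_1+\pi_2)\E[Q].
\end{equation}

Whenever a child becomes exposed, test it and its neighbours along inner edges.
These tests determine its instruction, its rank and the rank of its successor.
Consider the path belonging to $a$, and let $v_*$ be its last vertex. If a probe
falls in $\calD(u,a)$, then
\begin{itemize}
\item[(a)] some tested child lies on this path at an index $t\geq n$, or
\item[(b)] $v_*$ is touched.
\end{itemize}
Indeed, if neither holds, every exposed child has the same instruction and labels
in both records, and every other child $v$ answers in both as $\Rec(v,\emptyset)$
does.

To bound (a), condition on the randomness of the strategy and on that of the
children and their descendants. Each test is then determined by the answers to
the earlier ones. Until (a) occurs, these answers are those given by the path
belonging to $a$. Lemma~\ref{tests} and \eqref{exposed} thus bound the probability
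of (a) by $C(\nu/K)\pi_1\E[Q]$.

To bound (b), condition in addition on $\mathcal{F}_n$. This fixes the run and the
set of touched children. By \eqref{spread} and the uniform choice along the
outlet, a given child equals $v_*$ with probability at most
$16\nu/(n(2K-1))$. Hence (b) has probability at most
$C(\nu/K^2)(\pi_1+\pi_2)\E[Q]$.

None of these constants depends on the constant in $\tau$. If the latter is large
enough, the two bounds add up to at most
\[
\big(\tfrac12\tau\pi_1+\tfrac12\tau^2\pi_2\big)\E[Q]
=\tfrac12\big(\tau^{i-1}+\tau^{2i-\beta-1}\big)\E[Q].
\]
The claim follows because $\beta\geq i$.
\end{proof}

Let $a$ be the edge of $G_J$. In $\Rec(u_0,a)$ an edge leaves $z_*$, so
$\calD(u_0,a)$ contains the unit disc centred at $z_*$. For any strategy making at
most $Q$ probes of the network, we conclude that
\begin{equation}\label{sink}
\Pr[\mbox{some probe is within distance $1$ of }z_*]\leq\tau^{J-1}Q.
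\end{equation}

\section{From the Network to an Objective Function}\label{s-function}

We dilate the network by the factor $R=C_2\,b\,4^J/\omega_g$, where $C_2$ is a large
absolute constant. All lengths now refer to the dilated network. Let $d(x)$ be the
distance from $x$ to the union of the links, which contains $S$, and let $d_S(x)$
be its distance to $S$. The \emph{valley region} is
$\calV=\{x:d(x)\leq d_S(x)/100\}$.

\subsection*{A regularized distance}

Let $m$ be an integer, larger than a suitable absolute constant, such that
$|S|+\sum_e|e|\leq2^m$. Here and below $e$ ranges over the links. Define
\[
U_0(x)=\sum_{z\in S}\|x-z\|^{-m},\qquad
U_e(x)=\int_e\Big(\frac1{\|x-p\|}-\frac1{|e|}\Big)_+^m\,dp,\qquad
U=U_0+\sum_eU_e,
\]
and set $\rho=U^{-1/m}$ and $\rho_0=U_0^{-1/m}$, with $\rho=0$ on the links. The
derivative of $U_e$ along $e$ is the difference of the integrand at the two ends,
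which are sites. Thus
\begin{equation}\label{ends}
\mbox{the derivative of $U_e$ in the direction of $e$ has modulus at most $U$.}
\end{equation}

\begin{lemma}\label{rho}
We have $d/2\leq\rho\leq2(d+1)$ and $\max[\rho,d_S/2]\leq\rho_0\leq d_S$. Wherever
$\rho>4$, the following hold.
\begin{itemize}
\item[(i)] $\|\nabla^j\rho\|\leq Cm^{j-1}\rho^{1-j}$ for $j=1,2,3$, and likewise for $\rho_0$.
\item[(ii)] If $\|\nabla\rho\|\leq1/4$, the Laplacian satisfies $\rho\,\Delta\rho\leq-m/8$.
\item[(iii)] In $\calV$, with coordinates $(s,y)$ along and across the nearest link,
$\sign(y)\,\partial_y\rho\geq1/100$ and $|\partial_s\rho|\leq2\rho/m$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $U=\int k^m\,d\mu$, where $\mu$ has mass at most $2^m$, $t$ is the distance
from $x$ to the point of integration, and $k\leq1/t$ is the kernel. This gives
$\rho\geq d/2$, and the bounds on $\rho_0$ are obtained in the same way. Let $e$ be
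a nearest link. If $d+1\leq|e|/2$, then $k\geq1/(2d+2)$ on a part of $e$ of unit
length. Otherwise an end of $e$ is within distance $2d+1$. In both cases
$\rho\leq2(d+1)$. In particular, $\rho>4$ implies $t\geq d\geq\rho/4$.

(i) The $j$th derivative of $k^m$ is bounded by
$C\sum_{l=1}^jm^lk^{m-l}\rho^{-l-j}$. H\"older's inequality gives
$\int k^{m-l}d\mu\leq2^l\rho^lU$. Hence $\|\nabla^jU\|\leq Cm^j\rho^{-j}U$, and (i)
follows from $\log\rho=-(\log U)/m$. The same argument applies to $U_0$.

(ii) In the plane $\Delta(1/t)>0$ and $\|\nabla(1/t)\|^2=t^{-4}\geq k^4$. By
H\"older's inequality again,
\[
\Delta U\geq m(m-1)\int k^{m+2}d\mu\geq\frac{m(m-1)U}{4\rho^2}.
\]
Substituting $U=\rho^{-m}$ yields
$\rho\,\Delta\rho\leq(m+1)\|\nabla\rho\|^2-(m-1)/4$.

(iii) By Lemma~\ref{geom}(i), all sites and all links other than the nearest link
$e$ are at distance at least $d_S-2d\geq24\rho$. They contribute at most $10^{-m}U$
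to $U$, and at most $10^{-m}mU/\rho$ to $\|\nabla U\|$. Since
$\nabla\rho=-\rho\nabla U/(mU)$, the bound on $\partial_s\rho$ follows from
\eqref{ends}. The other bound follows from $|y|=d\geq\rho/4$ and
\[
-\sign(y)\,\partial_yU_e=m|y|\int_ek^{m-1}t^{-3}
\geq\tfrac14m|y|\,U_e^{1+2/m}\geq\frac{mU}{64\rho}.\qedhere
\]
\end{proof}

\subsection*{Heights and slopes}

For $0\leq\beta<J$ and $z\in S$, let
\[
a_\beta(z)=6R(4b)^\beta r_\beta(z),\qquad h(z)=\sum_\beta a_\beta(z),\qquad
w_\beta=Rb^{\phi(\beta)}/4000.
\]
By Lemmas~\ref{geom} and \ref{flow}, a link $e$ of birth $\beta$ from $z$ to $z'$
satisfies
\begin{equation}\label{drop}
h(z)-h(z')\geq6R(4b)^\beta\Big(1-\frac{2b}{4b-1}\Big)\geq2|e|.
\end{equation}
For $z\neq z_*$, put $\theta_z(x)=-s+\sqrt{1+y^2}$, in coordinates centred at $z$
with $s$ increasing along its outgoing link. Put
$\theta_{z_*}(x)=\sqrt{1+\|x-z_*\|^2}$.

We extend these data in the manner of Whitney \cite{Whitney}. Fix smooth monotone
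functions $\sigma$, $\chi$ and $\Psi$ such that $\sigma$ rises from $0$ to $1$ on
$[1/3,2/3]$, $\chi$ falls from $1$ to $0$ on $[1,2]$, and $\Psi(t)$ equals $0$ for
$t\leq4$ and $t^2$ for $t\geq8$. The \emph{blend} of a family $(g_z)$ along a link
$e$ from $z$ to $z'$ is $(1-\sigma(s/|e|))g_z+\sigma(s/|e|)g_{z'}$. Let
$\hat a_\beta(x)$ be the blend of the constants $a_\beta(z)$ along any link at
distance less than $5w_\beta$ from $x$. Let $\hat\theta(x)$ be the blend of the
functions $\theta_z$ along any link at distance less than $(R+d_S(x))/100$.

These definitions do not depend on the link chosen. Suppose that two links are
within distance $r$ of $x$. By Lemma~\ref{geom}(i), the point nearest to $x$ on each
of them is within $2r$ of one of its ends, and these ends $z_1,z_2$ are within $3r$
of $x$. If $r=5w_\beta$, then $z_1$ and $z_2$ have the same ancestor in $G_\beta$ by
Lemma~\ref{geom}(ii). Both blends then equal $a_\beta(z_1)$, since a link whose ends
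have distinct ancestors in $G_\beta$ is longer than $1000w_\beta$. If
$r=(R+d_S)/100$, then $d_S\leq3r$ gives $r\leq R/97$. Hence $z_1=z_2$ and both blends
equal $\theta_{z_1}$.

We now define
\begin{equation}\label{F}
F=\Psi(\rho)+\sum_\beta\chi(\rho/w_\beta)\,\hat a_\beta+\Theta,\qquad
\Theta=\chi\Big(\frac{10^4\rho}{R+\rho_0}\Big)\hat\theta .
\end{equation}
Since $d\leq2\rho$, each cutoff is supported in the open set where its blend is
defined, and we extend the products by zero. Near the links $\Psi(\rho)=0$ and all
cutoffs equal one, so $F$ is of class $C^3$. We record three facts.

First, the choice of $R$ gives
\begin{equation}\label{small}
\sum_\beta\frac{\max_z|a_\beta(z)|}{w_\beta^2}\leq\frac{Cb\,4^J}R=\frac{C\omega_g}{C_2}.
\end{equation}

Second, Lemma~\ref{geom}(i) shows that $|\hat\theta|\leq C(R+d_S)$ and that the first
three derivatives of $\hat\theta$ are bounded. Where the cutoff in $\Theta$ varies,
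$\rho$, $\rho_0$ and $R+d_S$ are comparable. By Lemma~\ref{rho}(i) there is thus an
absolute constant $C_0$ with
\begin{equation}\label{Theta}
\|\nabla\Theta\|\leq C_0,\qquad\|\nabla^2\Theta\|\leq C_0(1+m/R),\qquad
\|\nabla^3\Theta\|\leq C_0m^2.
\end{equation}

Third, at a point $x\notin\calV$,
\begin{equation}\label{outside}
\mbox{$\hat a_\beta$ is locally constant if $\rho\leq2w_\beta$, and $\Theta$ is locally zero if $\rho\geq w_0$.}
\end{equation}
Indeed, if the first statement fails, $x$ is within $d\leq4w_\beta$ of the middle
third of a link of length at least $4000w_\beta/3$, so that
$d_S\geq440w_\beta\geq100d$. If the second fails, then
$10^4\rho\leq2R+2\rho_0\leq8000\rho+2d_S$, so that $d\leq d_S/500$.

We set $C_1=200(C_0+1)$. We then take $C_2$, and hence $R$, large compared with
$C_1$, and finally $m$ large.

\begin{lemma}\label{landscape}
We have $\|\nabla^2F\|\leq Cm$, $\|\nabla^3F\|\leq Cm^2$ and
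$|F-\Psi(\rho)|\leq CR(4b)^J$. At every $x$ with $\|x-z_*\|\geq1$,
\[
\|\nabla F(x)\|\geq\tfrac12\qquad\mbox{or}\qquad\lambda_{\min}[\nabla^2F(x)]\leq-m/20.
\]
\end{lemma}

\begin{proof}
We have $\|\nabla^j\hat a_\beta\|\leq Cw_\beta^{-j}\max_z|a_\beta(z)|$. The derivative
bounds then follow from Lemma~\ref{rho}(i), \eqref{small} and \eqref{Theta}. The
third bound follows from $|r_\beta|\leq b$ and $|\Theta|\leq CRb^J$. For the last
assertion we distinguish four cases.

\emph{Case 1: $\rho\geq C_1$ and $x\notin\calV$.} By \eqref{outside} and
\eqref{small}, $F=\Phi(\rho)+\Theta$ near $x$, where $\Phi'(\rho)\geq\rho$ and
$|\Phi''|\leq3$. If $\|\nabla\rho\|\geq1/4$, then $\|\nabla F\|\geq C_1/4-C_0\geq1$.
Otherwise Lemma~\ref{rho}(ii) gives
$\Delta F\leq-m/8+1+2C_0(1+m/R)\leq-m/10$.

\emph{Case 2: $\rho\geq C_1$ and $x\in\calV$.} In the coordinates of the nearest link,
the $\hat a_\beta$ do not depend on $y$. Lemma~\ref{rho}(iii) and \eqref{small} give
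$\sign(y)\,\partial_yF\geq\rho/100-C_0\geq1$.

In the remaining cases $\rho<C_1$, so all cutoffs equal one near $x$. The term
$\Psi(\rho)$ contributes to the gradient only if $\rho>4$.

\emph{Case 3: $\rho<C_1$ and $d_S>200C_1$.} Then $x\in\calV$. If the nearest link $e$
leads from $z$ to $z'$,
\[
F=\Psi(\rho)+(1-\sigma)\big(h(z)+\theta_z\big)+\sigma\big(h(z')+\theta_{z'}\big).
\]
We have $\partial_s\theta_z=-1$. We also have $\partial_s\theta_{z'}\leq-0.9$, whether
the link leaving $z'$ continues $e$, is perpendicular to it, or is absent. Where
$\sigma$ varies, $\theta_{z'}-\theta_z\leq2|e|$, so the term in $\sigma'$ is not positive
by \eqref{drop}. Lemma~\ref{rho}(iii) now gives $\partial_sF\leq-0.9+C/m$.

\emph{Case 4: $\rho<C_1$ and $\|x-z\|\leq200C_1$ for a site $z$.} Here
$F=\Psi(\rho)+h(z)+\theta_z$. Use the coordinates of $\theta_z$, or axis-parallel
coordinates centred at $z$ if $z=z_*$. The site $z$ and the links at $z$
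perpendicular to the $s$-axis contribute terms with the sign of $-s$ to
$\partial_sU$. The parallel links at $z$ contribute at most $2U$ in modulus, by
\eqref{ends}. Everything else is at distance at least $R/2$ and contributes at
most $U$. The same holds for $y$. Thus, up to errors of size $C/m$, the components
of $\nabla[\Psi(\rho)]$ have the signs of $s$ and $y$.

Suppose $z\neq z_*$. If $s\leq0$, then $\partial_sF\leq-1+C/m$. If $|y|\geq1$, then
$\sign(y)\,\partial_yF\geq1/\sqrt2-C/m$. Otherwise $d<1$, so $\Psi(\rho)$ vanishes near
$x$ and $\partial_sF=-1$. If $z=z_*$, the radial derivative of $F$ is at least
$1/\sqrt2-C/m$.
\end{proof}

In the unit disc centred at $z_*$ we have $F=h(z_*)+\theta_{z_*}$. Hence $z_*$ is the
only local minimizer of $F$.

\subsection*{The inexact evaluations}

We omit the heights from the value, and the derivatives of their cutoffs from the
gradient:
\[
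\overline F=\Psi(\rho),\qquad
\overline G=\nabla\big[\Psi(\rho)+\Theta\big]+\sum_\beta\chi(\rho/w_\beta)\nabla\hat a_\beta .
\]

\begin{lemma}\label{hide}
We have $\|\overline G-\nabla F\|\leq\omega_g\|\overline G\|$ everywhere. Moreover,
$\overline F(x)$ and $\overline G(x)$ can be computed from one probe of the network
at $x$.
\end{lemma}

\begin{proof}
By \eqref{small}, $\nabla F-\overline G=\eta\rho\nabla\rho$, where
$|\eta|\leq C\omega_g/C_2$ and $\eta=0$ unless $\rho\geq w_0$. Let $\rho\geq w_0$. Outside
$\calV$, \eqref{outside} gives $\overline G=2\rho\nabla\rho$. In $\calV$, the component
of $\overline G$ across the nearest link has modulus at least
$\rho/50-C_0\geq c\rho\|\nabla\rho\|$. The inequality follows for $C_2$ large enough.

The term $U_e$ vanishes at distance $|e|$ or more from $e$. The probe therefore
determines $\rho$ near $x$, while $\rho_0$ is known in advance. If
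$\chi(\rho/w_\beta)\nabla\hat a_\beta\neq0$, the link defining the blend is longer than
$1000w_\beta$. It is thus seen by the probe, and its label gives
$\nabla\hat a_\beta$. Finally, a link $e$ defining $\hat\theta(x)$ is within distance
$|e|$ of $x$, and is seen. We also need the direction of the link leaving its far
end $z'$. If $e$ has positive birth, this is the default direction, by
Lemma~\ref{flow}. Otherwise $|e|=R$ and $\|x-z'\|\leq2R$, so the probe returns that
link or shows that there is none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By Lemma~\ref{landscape} there are absolute constants $C_3\geq1$ and $c_0\in(0,1)$
such that $\tilde F(x)=(m/C_3)F(x/m)$ has second and third derivatives bounded by
one, and satisfies $\|\nabla\tilde F\|>c_0$ or
$\lambda_{\min}[\nabla^2\tilde F]<-c_0$ whenever $\|x/m-z_*\|\geq1$. From any such point,
a step of length $c_0$ along the negative gradient, or along a suitably oriented
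eigenvector, lowers $\tilde F$ by at least $c_0^3/3$.

Set $f(x)=\ell^p\tilde F(x/\ell)$, where
\[
p=2,\ \ \ell=2c_0^{-3/2}\epsilon\ \mbox{ for P1},\qquad
p=3,\ \ \ell=\sqrt\epsilon/c_0\ \mbox{ for P2},
\]
and scale $\overline F$ and $\overline G$ accordingly. For small $\epsilon$, $f$
satisfies AS.1, and also AS.3 when $p=3$. With $A_0=2/\sqrt{c_0}$, every solution of
the problem considered corresponds to a point within distance $1$ of $z_*$.

Let $\Lambda=\log(1/\epsilon)$ and $m=\lceil10\Lambda\rceil$, and let $b$ be the least
power of two above $\exp\sqrt{\Lambda\log\Lambda}$. By Lemma~\ref{landscape},
$|f-\barf|\leq C_4\ell^pm\,b(16b)^J/\omega_g$ for an absolute constant $C_4\geq C_2$. Let
$J$ be the largest integer such that
\begin{equation}\label{J}
C_4\,\ell^pm\,b\,(16b)^J\leq\omega_f\omega_g/2 .
\end{equation}
If $J<1$, the claimed bound is zero for a large enough constant in $E(\epsilon)$.
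Otherwise \eqref{J} gives $Rb^J\leq\epsilon^{-2}$, so that
$|S|+\sum_e|e|\leq18Rb^{3J}\leq2^m$, as was required. Conditions \eqref{oracle}
hold by \eqref{J} and Lemma~\ref{hide}. Assumption AS.2 holds because
$\barf\geq0$, $\barf(0)=0$ and $|f-\barf|\leq1/2$.

Consider an algorithm solving the problem in at most $T$ evaluations, and probe
its output as well. By Lemma~\ref{hide} and \eqref{sink},
$\tau^{J-1}(T+1)\geq1/2$. Since $J$ is maximal and $\tau\leq C(\log b)/b$,
\[
T+1\geq\frac12\Big(\frac b{C\log b}\Big)^{J-1}
\geq\frac{\omega_f\omega_g\,\ell^{-p}}{m\,b^3\,(C\log b)^{J+1}} .
\]
As $J\leq2\Lambda/\log b$, the denominator is
$\exp(O(\sqrt{\Lambda\log\Lambda}))$. This proves both bounds.
\end{proof}

\section{Conclusions and Perspectives}\label{s-concl}

For approximate local minimization in the sense of P1, with $A$ large enough, no
fixed-precision algorithm improves on the exponent $2$, even in two variables and
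with randomization. Up to subpolynomial factors, each further binary digit on the
objective halves the optimal number of evaluations, until this number reaches
$\epsilon^{-1}$. In the worst case, using fewer digits therefore costs more energy
than it saves. This concerns worst-case functions and errors, and does not
contradict the savings observed on test problems in \cite{GT}.

Several questions are left open. Our construction does not remove saddle points,
so it gives no lower bound for the purely first-order problem. It bounds the
finest accuracy an algorithm must use, but not how often it must use it. Finally,
we have not shown that the dependence on $\omega_g$ alone is sharp, nor that the
exponent $3/2$ is attained for P2 in fixed precision.

\appendix
\section{Appendix: Proof of the Upper Bounds}

A \emph{local procedure} with parameters $(\alpha,\delta)$ starts from any $x$ with
$f(x)\leq f(x_0)$ and makes $O(1)$ evaluations. It returns either a solution, or a
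point $y$ with $\|y-x\|\leq\delta$ and $f(y)\leq f(x)-\alpha\delta$. Note that AS.1 and
AS.2 give $\|\nabla f(x)\|\leq\sqrt2$ at such an $x$.

\begin{lemma}\label{local}
There are local procedures, using gradients only, for P1 with
$(\alpha,\delta)=(\epsilon/(4A),A\epsilon)$ if $\omega_g\leq1/(128A^2)$, and for P2 with
$(\alpha,\delta)=(\epsilon/80,\sqrt\epsilon/4)$ if $\omega_g\leq\epsilon/640$.
\end{lemma}

\begin{proof}
Consider P1. If $\|\barg(x)\|\geq2\epsilon$, a step of length $\epsilon$ along $-\barg(x)$
lowers $f$ by at least $\epsilon^2/2$. Otherwise $\|\nabla f\|\leq4A\epsilon$ on the disc of
radius $A\epsilon$ centred at $x$. Evaluations on an $\epsilon/(16A)$-net of this disc
determine $\nabla f$ on it within $\epsilon/(8A)$. They thus determine every
$f(y)-f(x)$ within $\epsilon^2/8$. If some estimate is below $-3\epsilon^2/8$, return the
corresponding $y$. Otherwise $x$ solves P1.

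For P2 we use a classical trust-region step of fixed radius. Within distance
$\delta$ of $x$, the gradient error is at most $\delta^2/10$. Symmetrized forward
differences with step $\delta/2$ give a matrix $H$ with
$\|H-\nabla^2f(x)\|\leq\delta$. Let $s$ minimize $\barg(x)^Ts+\frac12s^THs$ for
$\|s\|\leq\delta$, with multiplier $\lambda\geq0$. Then $(H+\lambda I)s=-\barg(x)$,
$H+\lambda I\succeq0$, and the model decreases by at least $\lambda\delta^2/2$. If
$\lambda\geq2\delta$, then $f$ decreases by at least
$\delta^3(1-\frac1{10}-\frac12-\frac16)\geq\alpha\delta$. Otherwise
$\|\nabla f(x+s)\|\leq4\delta^2$ and $\lambda_{\min}[\nabla^2f(x+s)]\geq-4\delta$, so $x+s$
solves P2.
\end{proof}

The following algorithm adapts the parallel trap of \cite{BM,HZ}. Its barriers
have thickness $\delta$, and local descent compensates for the error on $f$. It stops
as soon as the local procedure returns a solution.

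\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm A.1: Trapping with inexact values}
\begin{description}
\item[Step 0: Initialization.] Let $r_k=(8/\alpha)(3/4)^k$, let $N$ be the first $k$
with $r_k\leq\delta$, and let $\kappa_k=\frac14\alpha(1+k/N)$. Let $B_0$ be the closed
square of side $r_0$ centred at $x_0$. Set $k=0$.
\item[Step 1: Search.] Divide $B_k$ into $4\times4$ equal squares. Let $W_k$ consist
of the six rectangles formed by the points of $B_k$ within $\delta$ of a dividing
line. Cover each by a product grid, boundary included, of mesh at most
$s_k=\min[\,r_k/(64N),\sqrt{\alpha r_k/(32N)}\,]$. Let $y$ minimize
$\barf(y)+\kappa_k\|y-x_k\|$ on these grids. If the minimum exceeds
$\barf(x_k)-2\omega_f$, reset $y=x_k$.
\item[Step 2: Descent.] Apply the local procedure
$\lceil8\omega_f/(\alpha\delta)\rceil$ times from $y$, to obtain $x_{k+1}$.
\item[Step 3: Reduction.] Obtain $B_{k+1}$ from $B_k$ by deleting the outer row and
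the outer column farthest from $x_{k+1}$. Increment $k$, and go to Step~1 if $k<N$.
\item[Step 4: Termination.] Iterate the local procedure from $x_N$.
\end{description}}}
\end{center}

\begin{lemma}\label{trap}
If $\alpha\leq\delta\leq1$, Algorithm~A.1 returns a solution after
\[
O\Big(\frac{\sqrt N}\alpha+N^3+\frac{N^2\delta}\alpha+\frac{N\omega_f}{\alpha\delta}\Big)
\]
evaluations.
\end{lemma}

\begin{proof}
Let $P_k(y)=f(y)+\kappa_k\|y-x_k\|$ and $\mathcal{C}_k=\{y:P_k(y)\leq f(x_k)\}$. Call the
set of points outside $B_k$ and within $\delta$ of it the collar of $B_k$. We show by
induction that $x_k\in B_k$ and that $\mathcal{C}_k$ misses this collar. For $k=0$,
AS.2 gives $\mathcal{C}_0\subset B_0$.

At a minimizer of $P_k$ on a rectangle, the derivative of $f$ along the smallest
face containing it is at most $\kappa_k\leq\alpha/2$ in norm. That face contains a grid
point within distance $s_k$, where $P_k$ is larger by at most
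$\alpha s_k+s_k^2/2\leq\alpha r_k/(32N)$. Step~1 produces a point of
$B_k\cap\mathcal{C}_k$ at which $P_k$ exceeds its minimum on the grids by at most
$4\omega_f$. Each local step lowers $P_k$ by at least $\alpha\delta/2$. The iterates thus
remain in $\mathcal{C}_k$ and cannot cross the collar. Hence
$x_{k+1}\in B_k\cap\mathcal{C}_k$, so that $\mathcal{C}_{k+1}\subset\mathcal{C}_k$, and
\begin{equation}\label{gap}
P_k(x_{k+1})<\min_{W_k}P_k+\frac{\alpha r_k}{16N}.
\end{equation}
A point $y$ of the new collar which is not in the old one lies in $W_k$, at distance
at least $r_k/4$ from $x_{k+1}$. By \eqref{gap} and the triangle inequality,
\[
P_{k+1}(y)>f(x_{k+1})-\frac{\alpha r_k}{16N}+\frac\alpha{4N}\cdot\frac{r_k}4=f(x_{k+1}).
\]
This completes the induction.

The iterates of Step~4 remain in $B_N$, where $f\geq f(x_N)-3\delta$. That step
therefore ends after $O(1/\alpha)$ calls. The grids of stage $k$ have
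\[
O\big((r_k/s_k)(1+\delta/s_k)\big)=O\big(\sqrt{Nr_k/\alpha}+N^2+N\delta/\alpha\big)
\]
points. Summing over $k$ and adding the cost of Step~2 gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Iterating the local procedure solves P1 in $O(\epsilon^{-2})$ evaluations. The second
bound of (i) and the bound of (iii) follow from Lemmas~\ref{local} and \ref{trap},
since $N=O(\log(1/\epsilon))$.

For (ii) we estimate values by randomized quadrature; compare the first-order
result of \cite{ZSS}. Suppose that, at stage $k$, the differences $f(y)-f(x_k)$ are
known on the grids within $\eta_k=\alpha r_k/(256N)$. Use $\eta_k$ in place of $\omega_f$ in
Step~1, and replace Step~2 by $x_{k+1}=y$. Then \eqref{gap} still holds, so the
algorithm remains correct.

The grids lie on $O(1+\delta/s_k)=O(N)$ segments of length $r_k$. Join each to $x_k$ by
a segment of length at most $2r_k$. Cut all these segments into pieces of length
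at most $t_k$, with the grid points among the cuts. Estimate the increment of $f$ on
each piece from the gradient at an independent uniform point of it. The error has
mean zero and, by AS.1, modulus at most the squared length of the piece. By
Hoeffding's inequality, each required difference is obtained within
$O(\sqrt{t_k^3r_kN})$ with probability at least $1-\epsilon^{10}$. This is at most $\eta_k$
when $t_k$ is a small multiple of $(\alpha^2r_k)^{1/3}/N$, and a union bound covers all
grid points and stages.

Stage $k$ then costs $O(N^2(r_k/\alpha)^{2/3})$ evaluations. We interrupt Step~4 if it
exceeds the $O(1/\alpha)$ calls that suffice when all estimates are correct. The total
is $O(N^2\epsilon^{-4/3})$.
\end{proof}

\end{document}
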